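\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,float,natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Sharp Condition for Learning OOMs from Time Series Data Containing Adaptively Missing Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Whether a value of a time series is recorded often depends on the values recorded before it. A spectral algorithm for observable operator models (OOMs) has been stated to be consistent under all such missingness. We show that this statement fails, and we replace it by a sharp one. The missingness may be unknown, non-stationary and dependent on the entire observed past. We measure it by its \emph{exposure} $\Lambda_N$, the accumulated conditional probability of seeing a short window in full. With a new frequency estimator, spectral learning from one trajectory of length $N$ has error of order $\Lambda_N^{-1/2}+(\log N)/\Lambda_N$. This is the optimal order $N^{-1/2}$ when observation probabilities are bounded below. The method converges almost surely whenever $\Lambda_N/\log N$ is unbounded. If only $\Lambda_N\ge c\log N$ is assumed, no consistent estimator exists, even for hidden Markov models.

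\tableofcontents

\section{Introduction}

Observable operator models describe stochastic processes by products of matrices, and they include all finite hidden Markov models (HMMs) \citep{Jaeger2000,Thon2015}. Spectral algorithms recover these matrices from a table of word probabilities \citep{Hsu2012}. For a completely recorded ergodic process, the table can be estimated by counting.

Counting becomes unreliable when values are missing. A physician, for example, orders the next test after looking at the earlier results. Complete stretches of data then occur at selected states of the system, and the selection can rest on observations made arbitrarily long ago.

\citet[Chapter 7]{Thon2017} introduced a spectral algorithm for data with missing values. As summarized by \citet{Liu2018}, its consistency proof requires stationary ergodic missingness that is independent of the process and gives positive probability to every pattern, together with a mixing condition. The main theorem of \citet[Theorem 3.12]{Liu2018} asserts consistency whenever values are \emph{always missing sequentially at random} (AMSAR), which permits any dependence on the observed past. Proposition \ref{prop:counter} shows that the estimator in that theorem is inconsistent, and that its assumptions do not suffice for any estimator.

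Missingness can be viewed as a control input, so work on partially observable decision processes is also relevant. \citet{Bowling2006} correct counts for policies that react to observations. \citet{Azizzadenesheli2016} give spectral error bounds for memoryless policies. \citet{Russo2025} combine data from several policies chosen by the learner, for models with no more states than symbols. Most recently, \citet{Zhang2026} obtain parameter error of order $\sqrt{\log N/N}$ from one trajectory by likelihood methods. They assume rank and mixing conditions, and a memoryless or blockwise open-loop policy with coverage bounded below. These results do not cover general OOMs under an unknown mechanism with unbounded memory or vanishing observation probabilities.

Here we determine how much exposure such a mechanism must provide. We (i) construct a frequency estimator that needs no model of the missingness, (ii) prove a finite-sample bound and strong consistency for the resulting spectral algorithm, with no assumption on mixing rates or filter stability (Theorem \ref{thm:main}), and (iii) prove that our growth condition on the exposure cannot be weakened for any estimator (Theorem \ref{thm:lower}). We also show that the limiting frequencies of words of bounded length do not determine the model, even when the exposure is linear in $N$ (Proposition \ref{prop:counts}). The guarantees are statistical: the new estimator is far more expensive than counting.

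Several tools come from earlier work. The elementary estimator in Lemma \ref{lem:second} is augmented inverse probability weighting \citep{Robins1995}. For independent data and linear outcome models, \citet{Athey2018} showed that balancing can replace a model of the observation probabilities. The minimax step in Lemma \ref{lem:move} follows the exploration-by-optimization method \citep{Lattimore2021}, in the Hellinger form of \citet{Foster2022}. Discretizing the operators is standard in likelihood analyses \citep{Liu2023}, and \citet{Wu2016} observed that the spectral step tolerates a non-stationary state. Our threshold resembles the logarithmic excitation condition of \citet{Lai1982} for least squares.

\subsection{Notation}

The alphabet $\Sigma$ is finite, with $|\Sigma|\ge2$. The symbol $\emptyset\notin\Sigma$ marks a missing value, and $\epsilon$ is the empty word. The sets $\Sigma^k$, $\Sigma^{\le k}$ and $\Sigma^{<k}$ contain the words of the indicated lengths. We write $w\preceq z$ if $w$ is a prefix of $z$. A vector $y\in\RR^{\Sigma^k}$ is extended to shorter words by $y(w)=\sum_{z\in\Sigma^k:\,w\preceq z}y(z)$.

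An unmarked norm is the Euclidean or spectral norm. The pseudo-inverse of $F$ is $F^\dagger$, and its $d$-th singular value is $s_d(F)$. The Hellinger distance between probability vectors is $H(P,P')=\|\sqrt P-\sqrt{P'}\|$. It does not increase when outcomes are merged, and $\|P-P'\|_1\le2H(P,P')$.

\section{Background}

We use two classical results.

\begin{prop}[\citealp{Fan1953}]\label{prop:fan}
Let $\mathcal X\subset\RR^n$ be compact and convex, and let $\mathcal Y$ be a convex subset of a vector space. If $\Psi(x,y)$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_y\Psi=\sup_y\min_x\Psi$.
\end{prop}

\begin{prop}[\citealp{Freedman1975}]\label{prop:freedman}
Let $S$ be a finite sum of martingale differences bounded in absolute value by $R$, and let $V$ be the sum of their conditional variances. For $y,v>0$,
\[\PP(|S|\ge y,\ V\le v)\le2\exp\bigl(-y^2/(2v+2Ry)\bigr).\]
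\end{prop}

\subsection{OOMs and Their States}

\begin{defn}[OOM]
A $d$-dimensional OOM of a $\Sigma$-valued process $X=(X_t)_{t\ge1}$ is a triple $\M=(\sigma,\{\tau_x\}_{x\in\Sigma},\omega)$ of a row vector, $d\times d$ matrices and a column vector such that, for every word $w=x_1\cdots x_n$,
\[f(w):=\PP(X_{1:n}=w)=\sigma\tau_w\omega,\qquad \tau_w:=\tau_{x_n}\cdots\tau_{x_1}.\]
It is \emph{minimal} if the vectors $\tau_w\omega$ span $\RR^d$ and the rows $\sigma\tau_w$ span its dual.
\end{defn}

A process with an OOM has a minimal one of no larger dimension, and a change of basis leaves $f$ unchanged \citep{Thon2015}. We put $\tau_\emptyset=\sum_{x\in\Sigma}\tau_x$, which defines $\tau_o$ and $f(o)$ for words $o$ with missing values. The set of \emph{states} is
\[\K=\{b\in\RR^d:\ \sigma b=1,\ \sigma\tau_wb\ge0\text{ for all words }w\}.\]

\begin{lemma}\label{lem:states}
Let $\M$ be minimal. Then $\K$ is compact and convex and contains $\omega$. For $b\in\K$ we have $\sum_{w\in\Sigma^n}\sigma\tau_wb=1$ and $\tau_ob\in(\sigma\tau_ob)\K$. In a suitable basis, $\sigma=(1,\dots,1)$, all entries of $\omega$ and of the $\tau_x$ lie in $[-1,1]$, and for all $n$ and $v\in\RR^d$,
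\begin{equation}\label{eq:stable}
\sum_{w\in\Sigma^n}|\sigma\tau_wv|\le\|v\|_1,\qquad \sum_{w\in\Sigma^n}\|\tau_wv\|_1\le d\|v\|_1.
\end{equation}
\end{lemma}

\begin{proof}
The rows $\sigma\tau_\emptyset$ and $\sigma$ agree on every $\tau_w\omega$, so they are equal. This gives the sum formula and $0\le\sigma\tau_wb\le1$ on $\K$. Since the rows $\sigma\tau_w$ span the dual, the closed convex set $\K$ is bounded. If $\sigma\tau_ob>0$, then $\tau_ob/\sigma\tau_ob\in\K$ by definition. Otherwise every $\sigma\tau_w\tau_ob$ vanishes, and so $\tau_ob=0$.

It follows that $\K$ spans $\RR^d$. Choose a basis $e_1,\dots,e_d\in\K$ of maximal absolute determinant, as in \citet{Awerbuch2008}. By Cramer's rule all states have coordinates in $[-1,1]$. Thus $\|\tau_we_j\|_\infty\le\sigma\tau_we_j$, and the remaining claims follow by linearity.
\end{proof}

\section{Spectral Learning under Unknown Adaptive Missingness}

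\subsection{Missingness and Exposure}

Let $M_t=1$ if the value at time $t$ is missing, and $M_t=0$ otherwise. The observation $O_t$ is $\emptyset$ in the first case and $X_t$ in the second.

\begin{defn}[AMSAR]
The missingness is AMSAR if, for every $t$, the variable $M_t$ is conditionally independent of $X$ given $O_{1:t-1}$.
\end{defn}

This formalizes the description in \citet[Section 3.1]{Liu2018}: given the observed past, missingness depends neither on current and future values nor on unobserved past values. The \emph{mechanism} is the function $r(o)=\PP(M_{t+1}=0\mid O_{1:t}=o)$. We set $r(o)=1$ for histories of probability zero.

Liu's estimator assigns to a word its relative frequency in $O_{1:N}$, where any $\emptyset$ in the word acts as a wildcard. His theorem assumes an ergodic, asymptotically stationary process with a $d$-dimensional OOM, AMSAR missingness, and a limiting Hankel matrix of rank at least $d$.

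\begin{prop}\label{prop:counter}
Under these assumptions, (i) Liu's estimator of the operators can be inconsistent even for independent missingness, and (ii) no estimator is always consistent.
\end{prop}

\begin{proof}
(i) Let $X$ and $(M_t)$ be independent sequences of fair bits, so $d=1$ and $\tau_0=\tau_1=1/2$. A complete word of length $n$ has limiting observed frequency $4^{-n}$. With the empty word as the only indicative and characteristic word, the limiting Hankel matrix has rank one and $\hat\tau_x\to1/4$. A change of basis has no effect in dimension one. The faulty step is Proposition 3.7 of \citet{Liu2018}, which averages the censored sequence using the law of the uncensored one.

(ii) Let $X$ alternate, with a uniform initial phase, between the symbol $\mathtt c$ and an independent symbol that is $\mathtt a$ with probability $\theta\in(0,1)$ and $\mathtt b$ otherwise. This process is stationary and ergodic, with $d=2$ and $\tr(\tau_{\mathtt a}\tau_{\mathtt c})=\theta$. Hide exactly the symbols that follow an observed $\mathtt c$. For the words $\{\epsilon,\mathtt c\}$, both the observed and the stationary Hankel matrix are $\left(\begin{smallmatrix}1&1/2\\1/2&0\end{smallmatrix}\right)$ in the limit, which has rank two. However, the entire data contain at most one draw from $\{\mathtt a,\mathtt b\}$, so $\theta$ cannot be estimated consistently.
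\end{proof}

An assumption on the mechanism is therefore unavoidable. Fix a window length $k\ge1$. For $w\in\Sigma^{<k}$ put
\[\pi_t(w)=\prod_{v\preceq w}r(O_{1:t}v).\]
This is the probability that the next $|w|+1$ values are all shown if the first $|w|$ of them spell $w$.

\begin{defn}[Exposure]
The exposure up to time $N$ is
\[\Lambda_N=\sum_{t=0}^{N-k}\delta(\pi_t),\qquad\text{where }\ \delta(\pi)=\min_{w\in\Sigma^{<k}}\pi(w).\]
\end{defn}

The exposure is random and is not known to the learner. If $r\ge r_0>0$, as in Liu's synthetic experiments, then $\Lambda_N\ge r_0^k(N-k+1)$. Under Thon's assumptions, $\delta(\pi_t)=\PP(M_{t+1:t+k}=0\cdots0\mid M_{1:t})$, and $\Lambda_N/N$ has a positive limit by the martingale strong law and the ergodic theorem. In general we allow $\delta(\pi_t)=0$ at almost all times.

Let $\mathcal R$ be the convex set of functions $\pi:\Sigma^{<k}\to[0,1]$ with $\pi(wx)\le\pi(w)$. For a law $p$ on $\Sigma^k$ and $\pi\in\mathcal R$, let $P_{p,\pi}$ be the law of a random word $W\in\Sigma^{\le k}$ with
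\[P_{p,\pi}(wx\preceq W)=\pi(w)\,p(wx),\]
and let $\EE_{p,\pi}$ be its expectation. One obtains $W$ by drawing a word from $p$ and cutting it at random according to $\pi$. Hence $P_{p,\pi}$ is affine in $\pi$, and $\|P_{p,\pi}-P_{p',\pi}\|_1\le\|p-p'\|_1$.

For a history $o$, let $\kappa(o)$ be the product over its positions $l$ of $r(o_{1:l-1})$ if $o_l\ne\emptyset$, and of $1-r(o_{1:l-1})$ if $o_l=\emptyset$. Write $o\sim w$ if $o$ arises from $w$ by hiding some symbols. Summing over one position at a time gives
\begin{equation}\label{eq:kappa}
\textstyle\sum_{o:\,o\sim w}\kappa(o)=1.
\end{equation}

\begin{lemma}\label{lem:amsar}
Let $\M$ be minimal and the missingness AMSAR. Then $\PP(O_{1:t}=o)=\kappa(o)f(o)$. Let $W_t$ be the longest prefix of $O_{t+1:t+k}$ without a missing value. Its conditional law given $O_{1:t}$ is $P_{p_t,\pi_t}$, where
\[p_t(w)=\sigma\tau_wb_t,\qquad b_t=\tau_{O_{1:t}}\omega/f(O_{1:t})\in\K.\]
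\end{lemma}

\begin{proof}
AMSAR and induction on $t$ give $\PP(O_{1:t}=o\mid X)=\kappa(o)\mathbf 1\{o\sim X_{1:t}\}$. Take expectations. The ratio of the probabilities of the histories $owx$ and $o$ is then $\pi_t(w)p_t(wx)$.
\end{proof}

\subsection{The Learning Algorithm}

We aim at the word probabilities $\sigma\tau_wb$ for \emph{some} state $b$, namely a weighted average of the $b_t$. Before each window the learner chooses a weight $a$ and a function $Y$, with the intention that $Y(W_t)$ estimates $ap_t$. Since $\pi_t$ is unknown, this estimate can be biased. We arrange that bias occurs only when the learner gains information about the model. The total gain will be $O(\log N)$.

Fix $N\ge2$ and put $\eta=1/(8|\Sigma|d^3N^5)$. A \emph{candidate} is a $d$-dimensional triple $(\sigma,\{\tau'_x\},\omega')$ with $\sigma=(1,\dots,1)$, whose other entries are multiples of $\eta$ in $[-1,1]$. It need not define a process. Put $f'(o)=\sigma\tau'_o\omega'$. The candidate's \emph{prediction} at time $t$ is the law $p'_t$ on $\Sigma^k$ proportional to $\max\{f'(O_{1:t}z),0\}$, or the uniform law if all these numbers vanish.

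A \emph{test} $i$ consists of a candidate, a word $w\in\Sigma^{\le k}$ and a sign. It defines the functional $\phi_i(y)=\pm y(w)$. Let $I$ be the set of tests, and put
\[B=2k+1,\qquad \Gamma=208k^3,\qquad G=3\Gamma\log|I|.\]
There are $(2/\eta+1)^{|\Sigma|d^2+d}$ candidates. So $|I|\ge N^{15}$, and $G=O(\log N)$ for fixed $\Sigma,d,k$.

Let $\nu$ be a positive probability vector on $I$, and let $0<\beta\le1$. A \emph{move} consists of a number $a\in[0,1]$ and, for each $w\in\Sigma^{\le k}$, a vector $Y(w)\in\RR^{\Sigma^k}$ with $\|Y(w)\|_1\le B$ and a probability vector $\nu^+(\cdot\mid w)\ge\nu/2$ on $I$. Its \emph{loss} and \emph{gain} are
\begin{align*}
\ell_i(p,\pi)&=\phi_i\bigl(\EE_{p,\pi}Y(W)-ap\bigr)+\beta\bigl(\delta(\pi)+B^{-1}\EE_{p,\pi}\|Y(W)\|_1-3a\bigr),\\
g_i(p,\pi)&=1-\EE_{p,\pi}\sqrt{\nu(i)/\nu^+(i\mid W)}.
\end{align*}
The first term of the loss is a bias. The second makes the weights keep up with the exposure and with the variance of $Y$.

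\begin{defn}[Balanced move]
Given laws $(p^i)_{i\in I}$ on $\Sigma^k$, a move is \emph{balanced} if $\ell_i(p^i,\pi)\le\Gamma g_i(p^i,\pi)$ for all $i\in I$ and all $\pi\in\mathcal R$.
\end{defn}

Finding a balanced move is a convex feasibility problem that involves no unknown quantity. Lemma \ref{lem:move} shows that it always has a solution. All choices in Algorithm \ref{alg:main} are made by a fixed rule. Its last two steps are the usual spectral algorithm.

\begin{algorithm}[H]
\caption{Spectral learning with balanced frequencies.}\label{alg:main}
\textbf{INPUT:} One trajectory $O_{1:N}$.

\textbf{PARAMETER:} The dimension $d$, and finite sets $Q$ and $C$ of indicative and characteristic words over $\Sigma$. Put $k=1+\max_{q\in Q}|q|+\max_{c\in C}|c|$.
\begin{enumerate}
\item For each \emph{level} $\lambda\in\{G,2G,4G,\dots\}$ with $\lambda\le N$, and each \emph{offset} $u\in\{0,\dots,k-1\}$, perform a \emph{run}. Set $\beta=G/\lambda$ and start with uniform $\nu$. For $t=u,u+k,\dots$ up to $N-k$:
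\begin{enumerate}
\item choose a balanced move, with $p^i$ the prediction at time $t$ of the candidate in test $i$;
\item record $a_t=a$ and $y_t=Y(W_t)$, and replace $\nu$ by $\nu^+(\cdot\mid W_t)$;
\item if the sum $A$ of the recorded weights is at least $\lambda$, stop and call the run \emph{complete}.
\end{enumerate}
\item Take a complete run of the highest level $\hat\lambda_N$ and set $\hat f=A^{-1}\sum_ty_t$. If there is none, set $\hat\lambda_N=0$ and $\hat f=0$.
\item Form $\hat F=[\hat f(qc)]_{c,q}$, $\hat F_x=[\hat f(qxc)]_{c,q}$ and the row $\hat F_Q=[\hat f(q)]_q$. Let $\hat U$ contain the $d$ leading left singular vectors of $\hat F$.
\item Set $\hat\sigma=\hat F_Q(\hat U^\top\hat F)^\dagger$ and $\hat\tau_x=\hat U^\top\hat F_x(\hat U^\top\hat F)^\dagger$.
\end{enumerate}
\textbf{OUTPUT:} $\hat\M_N=(\hat\sigma,\{\hat\tau_x\})$ and $\hat\lambda_N$.
\end{algorithm}

\subsection{Theoretical Analysis of the Frequency Estimator}

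In this subsection, $X$ is any process with a minimal OOM of dimension at most $d$, and the missingness is AMSAR. Ergodicity is not needed. We first show that one candidate predicts almost exactly.

\begin{lemma}\label{lem:grid}
There is a candidate such that $\sum_{t=0}^{N-k}\|p'_t-p_t\|_1\le1$ with probability at least $1-N^{-3}$.
\end{lemma}

\begin{proof}
Use the basis of Lemma \ref{lem:states}. If the dimension is below $d$, pad $\omega$ and the $\tau_x$ with zeros and $\sigma$ with ones, which preserves \eqref{eq:stable}. Round the entries to obtain a candidate. We claim that for $n\le N$,
\[\sum_{w\in\Sigma^n}|\sigma(\tau'_w-\tau_w)v|\le2n|\Sigma|d^2\eta\,\|v\|_1.\]
At any length where the claim holds, it implies $\sum_w|\sigma\tau'_wv|\le2\|v\|_1$. Assume it for lengths below $n$, and expand
\[\tau'_w-\tau_w=\sum_{w=uxz}\tau'_z(\tau'_x-\tau_x)\tau_u.\]
For each of the $n$ positions of the symbol $x$, sum over $z$, then $x$, then $u$. These sums contribute the factors $2$, $|\Sigma|d\eta$ and $d$, which proves the claim. Consequently
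\[\sum_{w\in\Sigma^n}|f'(w)-f(w)|\le2d\eta+2N|\Sigma|d^3\eta\le\tfrac12N^{-4}.\]

Taking positive parts does not increase the distance to a nonnegative vector, and rescaling to the mass of that vector at most doubles it. So on the history $o$ we have $f(o)\|p'_t-p_t\|_1\le2\sum_z|f'(oz)-f(oz)|$. This also holds when the positive part is zero. By Lemma \ref{lem:amsar} and \eqref{eq:kappa},
\[\EE\|p'_t-p_t\|_1\le2\sum_{w\in\Sigma^t}\sum_{o\sim w}\kappa(o)\sum_{z\in\Sigma^k}|f'(wz)-f(wz)|\le N^{-4}.\]
Sum over $t$ and apply Markov's inequality.
\end{proof}

Next we construct an estimator from a guess $(p',\pi')$. Its bias is quadratic in the distance between the laws of the \emph{censored} words.

\begin{lemma}\label{lem:second}
For every $(p',\pi')$ there is a function $Y$ with $\|Y\|_1\le B$ such that, for every $(p,\pi)$ and with $H=H(P_{p,\pi},P_{p',\pi'})$,
\[\|\EE_{p,\pi}Y-\delta(\pi')p\|_1\le11k^3H^2,\qquad B^{-1}\EE_{p,\pi}\|Y\|_1\le2\delta(\pi')+2H^2.\]
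\end{lemma}

\begin{proof}
Put $\delta'=\delta(\pi')$. If $\delta'=0$, take $Y=0$. Otherwise fix one-step conditional laws $p(\cdot\mid w)$ and $p'(\cdot\mid w)$, arbitrarily after words of probability zero. Let $L_w$ be the law on $\Sigma^k$ obtained by starting with $w$ and continuing according to $p'$. Define
\[Y(W)=\delta'p'+\sum_{wx\preceq W}\frac{\delta'}{\pi'(w)}(L_{wx}-L_w).\]
Then $\|Y\|_1\le1+2k=B$ and $\EE_{p',\pi'}\|Y\|_1\le B\delta'$. The second inequality follows from the pointwise bound $P\le2P'+2(\sqrt P-\sqrt{P'})^2$.

For the first inequality, put $\Delta_w=\sum_x(p(x\mid w)-p'(x\mid w))L_{wx}$. The point mass at $z\in\Sigma^k$ equals $p'+\sum_{wx\preceq z}(L_{wx}-L_w)$. Averaging under $p$ gives $p=p'+\sum_{w\in\Sigma^{<k}}p(w)\Delta_w$. Therefore
\begin{equation}\label{eq:bias}
\EE_{p,\pi}Y-\delta'p=\sum_{w\in\Sigma^{<k}}\frac{\delta'}{\pi'(w)}\bigl(\pi(w)-\pi'(w)\bigr)p(w)\Delta_w.
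\end{equation}
Let $h_w=H(p(\cdot\mid w),p'(\cdot\mid w))$, so that $\|\Delta_w\|_1\le\min\{2,2h_w\}$. Put
\[\alpha_w=\sqrt{\pi(w)p(w)},\qquad\alpha'_w=\sqrt{\pi'(w)p'(w)},\qquad\tilde\alpha_w=\sqrt{\pi'(w)p(w)},\]
and let $\|\cdot\|_{(l)}$ be the Euclidean norm over $w\in\Sigma^l$.

The events that $W$ strictly extends $w$, for $w\in\Sigma^l$, are disjoint. So are the events $wx\preceq W$. Merging outcomes gives
\[\|\alpha-\alpha'\|_{(l)}\le H,\qquad\sum_{w\in\Sigma^l,\,x}\Bigl(\alpha_w\sqrt{p(x\mid w)}-\alpha'_w\sqrt{p'(x\mid w)}\Bigr)^2\le H^2.\]
By the triangle inequality, $\|\alpha h\|_{(l)}\le2H$ and $\|\alpha'h\|_{(l)}\le2H$. Since $\pi'(wx)\le\pi'(w)$,
\[|\tilde\alpha_{wx}-\alpha'_{wx}|\le|\tilde\alpha_w-\alpha'_w|\sqrt{p(x\mid w)}+\alpha'_w\bigl|\sqrt{p(x\mid w)}-\sqrt{p'(x\mid w)}\bigr|.\]
As $\tilde\alpha_\epsilon=\alpha'_\epsilon$, induction gives $\|\tilde\alpha-\alpha'\|_{(l)}\le2lH$. Hence $\|\alpha-\tilde\alpha\|_{(l)}\le(2l+1)H$.

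Finally, use $\delta'\le\pi'(w)$, the bound $|\alpha^2-\tilde\alpha^2|\le2\alpha|\alpha-\tilde\alpha|+(\alpha-\tilde\alpha)^2$, and the Cauchy--Schwarz inequality. The norm of \eqref{eq:bias} is at most
\[\sum_{l=0}^{k-1}\bigl(8(2l+1)+2(2l+1)^2\bigr)H^2\le11k^3H^2.\qedhere\]
\end{proof}

The minimax theorem removes the need for a guess.

\begin{lemma}\label{lem:move}
For all $\nu$, $\beta$ and $(p^i)_{i\in I}$, a balanced move exists.
\end{lemma}

\begin{proof}
The moves form a compact convex set. The function $\ell_i(p^i,\pi)-\Gamma g_i(p^i,\pi)$ is continuous and convex in the move, and concave in $\pi$. By Proposition \ref{prop:fan}, it suffices to find, for each finitely supported distribution of $(i,\pi)$, a move for which the average of this function is at most zero. Replacing $\pi$ by its conditional mean $\pi^i$ given $i$ cannot decrease the average. So we may assume that the distribution puts mass $\mu_i$ on $(i,\pi^i)$.

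Let $P_i=P_{p^i,\pi^i}$, $\bar P=\sum_i\mu_iP_i$ and $D=\sum_{i,j}\mu_i\mu_jH^2(P_i,P_j)$. Let $Y_j$ be the function of Lemma \ref{lem:second} for $(p^j,\pi^j)$. Choose
\[a=\sum_j\mu_j\delta(\pi^j),\qquad Y=\sum_j\mu_jY_j,\qquad\nu^+(i\mid w)=\frac{\nu(i)}2+\frac{\mu_iP_i(w)}{2\bar P(w)},\]
with $\nu^+(\cdot\mid w)=\nu$ if $\bar P(w)=0$. Lemma \ref{lem:second}, applied to each pair $(i,j)$, gives
\[\sum_i\mu_i\ell_i(p^i,\pi^i)\le11k^3D+\beta(a+2a+2D-3a)\le13k^3D.\]

Put $\rho_i=\sum_w\sqrt{P_i(w)\bar P(w)}=1-\frac12H^2(P_i,\bar P)\in[0,1]$. We use the convexity of $x^{-1/2}$, and then $\sqrt{\nu(i)\mu_i}\,\rho_i\le\frac12(\nu(i)+\mu_i\rho_i)$, to obtain
\[\sum_i\mu_ig_i(p^i,\pi^i)\ge\frac12\Bigl(1-\sum_i\sqrt{\nu(i)\mu_i}\,\rho_i\Bigr)\ge\frac18\sum_i\mu_iH^2(P_i,\bar P)\ge\frac D{16}.\]
The last step holds because $D/2$ is the variance of the vector $\sqrt{P_i}$ under $\mu$, which is at most its mean squared distance from $\sqrt{\bar P}$. Since $\Gamma=16\cdot13k^3$, the average is at most zero.
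\end{proof}

We measure the error of $\hat f$ by
\[e_N=\min_{b\in\K}\ \max_{w\in\Sigma^{\le k}}|\hat f(w)-\sigma\tau_wb|.\]

\begin{prop}\label{prop:freq}
There is an event $E_N$ of probability at least $1-2N^{-3}$ with the following properties.
\begin{enumerate}
\item[(i)] On $E_N$, if $\Lambda_N>5kG$, then $\hat\lambda_N\ge\Lambda_N/(10k)$.
\item[(ii)] For all $L>0$ and $0<\zeta\le1$,
\[\PP\bigl(E_N,\ \hat\lambda_N\ge L,\ e_N>\zeta+5G/\hat\lambda_N\bigr)\le8k|\Sigma|^k\exp\bigl(-\zeta^2L/(12B^2)\bigr).\]
\end{enumerate}
\end{prop}

\begin{proof}
Fix a run of level $\lambda$. Sums and products range over the times $t$ that it uses, and $\EE_t$ denotes expectation given $O_{1:t}$. Both the decision to use $t$ and the move at $t$ are functions of $O_{1:t}$.

\emph{The total gain is small.} Fix a test $i$. Let $\nu_t$ be the vector $\nu$ at time $t$, and let $g_t=g_i(p_t,\pi_t)$ be the gain of the move at $t$ under the true law. Lemma \ref{lem:amsar} gives
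\[\EE_t\sqrt{\nu_t(i)/\nu_{t+k}(i)}=1-g_t\le e^{-g_t}.\]
Hence $\prod_te^{g_t}\sqrt{\nu_t(i)/\nu_{t+k}(i)}$ has expectation at most one. The square roots telescope to at least $|I|^{-1/2}$. By Markov's inequality, except with probability $|I|^{-1}N^{-4}$,
\[\textstyle\sum_tg_t\le\frac32\log|I|+4\log N\le2\log|I|.\]
There are at most $N$ runs. Let $E_N$ be the event that this bound holds for all runs and tests, and that the conclusion of Lemma \ref{lem:grid} holds. Then $\PP(E_N)\ge1-2N^{-3}$.

\emph{Bias, variance and exposure are controlled.} Work on $E_N$, and take a test whose candidate is the one from Lemma \ref{lem:grid}. Replacing $p'_t$ by $p_t$ changes the loss by at most $(B+2)\|p'_t-p_t\|_1$. It changes the gain by at most $\sqrt2\|p'_t-p_t\|_1$, because $\nu^+\ge\nu/2$. Since the moves are balanced,
\[\textstyle\sum_t\ell_i(p_t,\pi_t)\le2\Gamma\log|I|+B+2+\sqrt2\,\Gamma\le G.\]
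Also $A\le\lambda+1\le4\lambda/3$, so $3\beta A\le4G$. Using both signs, we get for every $w\in\Sigma^{\le k}$
\begin{equation}\label{eq:master}
\Bigl|\sum_t\bigl(\EE_ty_t(w)-a_tp_t(w)\bigr)\Bigr|+\frac G\lambda\sum_t\delta(\pi_t)+\frac G{\lambda B}\sum_t\EE_t\|y_t\|_1\le5G.
\end{equation}

\emph{Proof of (i).} An incomplete run uses all times of its offset. If no run of level $\lambda$ is complete, \eqref{eq:master} therefore gives $\Lambda_N\le5k\lambda$. So the largest level with $5k\lambda<\Lambda_N$ has a complete run, and this level is at least $\Lambda_N/(10k)$.

\emph{Proof of (ii).} For a complete run, $b=A^{-1}\sum_ta_tb_t$ belongs to $\K$. Put $S(w)=\sum_t(y_t(w)-\EE_ty_t(w))$. By \eqref{eq:master} and $A\ge\lambda$,
\[\textstyle\bigl|A^{-1}\sum_ty_t(w)-\sigma\tau_wb\bigr|\le(|S(w)|+5G)/\lambda.\]
The increments of $S(w)$ are bounded by $2B$. On $E_N$ their conditional variances sum to at most $B\sum_t\EE_t\|y_t\|_1\le5B^2\lambda$. Proposition \ref{prop:freedman} yields
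\[\PP(E_N,\ |S(w)|\ge\zeta\lambda)\le2\exp\bigl(-\zeta^2\lambda/(12B^2)\bigr).\]
Sum over the $k$ offsets, the at most $2|\Sigma|^k$ words, and the levels $\lambda\ge L$. For $x=\zeta^2L/(12B^2)\ge1$ we have $\sum_{j\ge0}e^{-2^jx}\le2e^{-x}$, which gives the claim. For $x<1$ the claim is trivial.
\end{proof}

\subsection{Theoretical Analysis of Algorithm \ref{alg:main}}

We now state the main result. As in \citet{Liu2018}, the target is $(\sigma,\{\tau_x\})$ up to a change of basis. The initial state cannot in general be learned from one trajectory. Define
\[\err(\hat\M)=\min\Bigl\{1,\ \inf_{\rho\text{ invertible}}\max\bigl\{\|\hat\sigma\rho-\sigma\|,\ \max_x\|\rho^{-1}\hat\tau_x\rho-\tau_x\|\bigr\}\Bigr\}.\]

\begin{assumption}\label{ass:process}
The process $X$ has a $d$-dimensional OOM $\M$. The relative frequency of each word $w$ in $X_{1:N}$ converges almost surely to a constant $\bar f(w)$. The matrix $[\bar f(qc)]$, indexed by all pairs of words, has rank $d$.
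\end{assumption}

\begin{assumption}\label{ass:words}
For every $b\in\K$, the matrix $F_b=[\sigma\tau_c\tau_qb]_{c\in C,q\in Q}$ has rank $d$.
\end{assumption}

The frequencies converge to constants for every ergodic, asymptotically stationary process \citep{Gray2009}. Thus Assumption \ref{ass:process} is implied by Liu's conditions on the process and on its stationary Hankel matrix. Assumption \ref{ass:words} concerns only the choice of words, and it can always be met.

\begin{lemma}\label{lem:rank}
Under Assumption \ref{ass:process}, $\M$ is minimal. Moreover, Assumption \ref{ass:words} holds for $C=Q=\Sigma^{<d}$, for which $k=2d-1$.
\end{lemma}

\begin{proof}
Let $V_b$ be the span of all $\tau_wb$, and put $b^{(n)}=n^{-1}\sum_{l<n}\tau_\emptyset^lb$. For $b=\tau_w\omega$, the number $\sigma\tau_z\tau_\emptyset^lb$ is the probability that $X$ begins with $w$ and shows $z$ after a gap of length $l$. Bounded convergence gives
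\begin{equation}\label{eq:cesaro}
\sigma\tau_zb^{(n)}\to\bar f(z)\,\sigma b,
\end{equation}
and by linearity this holds for all $b\in V_\omega$.

Let $b\in V_\omega$ with $\sigma b=1$. By \eqref{eq:cesaro}, the matrix $[\sigma\tau_c\tau_qb^{(n)}]$ over all pairs of words has a nonzero minor of order $d$ for large $n$. Since $\tau_qb^{(n)}\in V_b$, we get $V_b=\RR^d$, and the rows $\sigma\tau_c$ span the dual. The case $b=\omega$ proves minimality, so the conclusion applies to every $b\in\K$. The spans generated by words of length at most $l$ grow strictly with $l$ until they become constant. Hence $l=d-1$ suffices on both sides.
\end{proof}

\begin{lemma}\label{lem:spectral}
Under Assumptions \ref{ass:process} and \ref{ass:words}, $\err(\hat\M_N)\le K_0e_N$ for a constant $K_0$ that depends only on $\M$, $C$ and $Q$.
\end{lemma}

\begin{proof}
By compactness, $\gamma=\min_{b\in\K}s_d(F_b)>0$. Let $b$ attain $e_N$. Let $\Pi$ have rows $\sigma\tau_c$ and let $\Phi$ have columns $\tau_qb$. The matrices $\hat F$, $\hat F_x$, $\hat F_Q$ are within $e=e_N\sqrt{|C||Q|}$ in norm of $F=\Pi\Phi$, $F_x=\Pi\tau_x\Phi$, $F_Q=\sigma\Phi$. Since $\err\le1$, we may assume $e\le\gamma/4$.

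Then $s_d(\hat U^\top\hat F)=s_d(\hat F)\ge3\gamma/4$. So $R=(\hat U^\top\hat F)^\dagger$ is a right inverse of norm at most $2/\gamma$. Put $\rho=\hat U^\top\Pi$. As $s_d(\rho\Phi)=s_d(\hat U^\top F)\ge\gamma/2$, the matrix $\rho$ is invertible, with $\|\rho^{-1}\|\le2\|\Phi\|/\gamma$. Direct substitution gives
\begin{align*}
\hat\tau_x-\rho\tau_x\rho^{-1}&=\bigl(\hat U^\top(\hat F_x-F_x)-\rho\tau_x\rho^{-1}\hat U^\top(\hat F-F)\bigr)R,\\
\hat\sigma-\sigma\rho^{-1}&=\bigl(\hat F_Q-F_Q-\sigma\rho^{-1}\hat U^\top(\hat F-F)\bigr)R.
\end{align*}
The norms of $\rho$, $\rho^{-1}$ and $R$ are bounded uniformly over $b\in\K$, and the claim follows.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:process} and \ref{ass:words} hold. There is a constant $K$, depending only on $\M$, $C$ and $Q$, such that the following statements hold for every AMSAR mechanism.
\begin{enumerate}
\item[(i)] For all $N\ge2$, $L>0$ and $x\ge1$,
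\[\PP\left(\Lambda_N\ge L,\ \ \err(\hat\M_N)>K\Bigl(\sqrt{\frac xL}+\frac{\log N}L\Bigr)\right)\le e^{-x}+2N^{-3}.\]
\item[(ii)] Almost surely, $\err(\hat\M_N)\le K\sqrt{\log N/\Lambda_N}$ for all large $N$.
\item[(iii)] Let $n(N)$ maximize the observable ratio $\hat\lambda_n/\log n$ over $2\le n\le N$. Then $\err(\hat\M_{n(N)})\to0$ almost surely on the event that $\Lambda_N/\log N$ is unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $\zeta^2=120kB^2\bigl(x+\log(8k|\Sigma|^k)\bigr)/L$. If $\zeta>1$ or $L\le5kG$, the claim holds for large $K$, because $\err\le1$ and $G=O(\log N)$. Otherwise apply Proposition \ref{prop:freq}, with $L/(10k)$ in place of $L$. Outside an event of probability $e^{-x}+2N^{-3}$, the inequality $\Lambda_N\ge L$ implies $e_N\le\zeta+50kG/L$. Now use Lemma \ref{lem:spectral}.

(ii) Apply Proposition \ref{prop:freq}(ii) at each level $L$, with $\zeta^2=36B^2\log N/L$. This is at most one because $L\ge G$. There are at most $N$ levels, so the exceptional probabilities sum to $O(N^{-2})$. By the Borel--Cantelli lemma and Lemma \ref{lem:spectral}, almost surely for all large $N$, the event $E_N$ holds and
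\begin{equation}\label{eq:certificate}
\hat\lambda_N>0\quad\Longrightarrow\quad\err(\hat\M_N)\le K_1\sqrt{\log N/\hat\lambda_N}
\end{equation}
for a constant $K_1$. Here we used $G/\hat\lambda_N\le(G/\hat\lambda_N)^{1/2}$. If $\Lambda_N>5kG$, the claim follows from Proposition \ref{prop:freq}(i). Otherwise it follows from $\err\le1$.

(iii) On the stated event, Proposition \ref{prop:freq}(i) shows that $\hat\lambda_n/\log n$ is almost surely unbounded. So its running maximum tends to infinity, which forces $n(N)\to\infty$. Apply \eqref{eq:certificate} at $n(N)$.
\end{proof}

\begin{cor}\label{cor:root}
Under Assumptions \ref{ass:process} and \ref{ass:words}, suppose that $\liminf\Lambda_N/N>0$ almost surely. Then $\err(\hat\M_N)\to0$ almost surely, and $\sqrt N\,\err(\hat\M_N)$ is bounded in probability.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main}(ii), and then (i) with $L=cN$ for small $c>0$.
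\end{proof}

\begin{rem}
For $L\ge\log^2N$, the bound in Theorem \ref{thm:main}(i) has order $L^{-1/2}$. This order cannot be improved. Take $d=k=1$ and show only the first $\lceil L\rceil$ values. The task is then to estimate the bias of a coin from $\lceil L\rceil$ tosses.
\end{rem}

\section{Impossibility Results}

\subsection{A Family of Hidden Markov Models}

We use ten symbols: four \emph{address symbols} $a\in\{-1,1\}^2$, two \emph{answers} $y=\pm1$, two \emph{flips} $v=\pm1$, and the markers $?$ and $\#$. The process is a concatenation of \emph{frames}
\[a^1\cdots a^n\ ?\ y\ v\ \#.\]
At the start of a frame, symbols are drawn independently and uniformly from the four address symbols and $?$, until $?$ appears. The \emph{address} of the frame is $s=(s_1,s_2)=\sum_{l=1}^n2^{l-n-1}a^l$. A sign $S$, initially $+1$, is carried from frame to frame. In the model $(i,\theta)$, with $i\in\{1,2\}$ and $\theta\in(0,1)$, the answer has conditional mean
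\[S(\theta-s_i)/4\in[-\tfrac12,\tfrac12].\]
The flip is an independent fair sign, after which $S$ is replaced by $vS$.

\begin{lemma}\label{lem:family}
These processes are ergodic, asymptotically stationary HMMs. There is a $d$ such that Assumption \ref{ass:process} holds for both $i$ and all but finitely many $\theta$. Among these models, $i$ is a measurable function of the traces $(\tr\tau_w)_w$.
\end{lemma}

\begin{proof}
Introduce a hidden register $R$ that is set to zero at the start of a frame. Each address symbol $a$ overwrites it by $a_i$ with probability $1/2$. Given the address symbols, $R$ has mean $s_i$. An answer with mean $S(\theta-R)/4$ therefore produces the same process. The phase within the frame, $S$ and $R$ form a finite Markov chain that does not depend on $\theta$. On its reachable states it is irreducible, and it is aperiodic because frames of lengths four and five occur. This proves the first claim.

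The numbers $\bar f(w)$ are polynomials in $\theta$. So the finite rank of $[\bar f(qc)]$ takes its maximal value $d$ for all but finitely many $\theta$. By symmetry, $d$ is the same for both $i$. Let $V$ be the $d$-dimensional span of the functions $z\mapsto\bar f(wz)$. Condition the stationary process on $\#$ followed by $n$ frames with no address symbol, answer $+1$ and flip $+1$. The conditional probability of $S=+1$ tends to one, so the conditional law of the future tends to $f$. Hence $f\in V$. Now $\tau_xg=g(x\,\cdot)$, $\sigma g=g(\epsilon)$ and $\omega=f$ define an OOM on $V$.

By \eqref{eq:cesaro} and minimality, $n^{-1}\sum_{l<n}\tau_\emptyset^l\to\omega_*\sigma$ for a vector $\omega_*$ with $\sigma\tau_w\omega_*=\bar f(w)$. Thus $\bar f(w)=\lim_n n^{-1}\sum_{l<n}\tr(\tau_w\tau_\emptyset^l)$, and the traces determine $\bar f$. For two consecutive frames with the same address $s$, the product of their answers and the flip between them has mean $(\theta-s_i)^2/16$. The values for $s=(\frac12,\frac12)$ and $s=(\frac12,-\frac12)$ agree exactly when $i=1$.
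\end{proof}

\subsection{Failure of Estimators Based on Counting}

The next result shows that normalizing the counts differently, for example by products of ratios, cannot repair Liu's estimator.

\begin{prop}\label{prop:counts}
Fix $m\ge1$. Each model $(i,\theta)$ has an AMSAR mechanism with $\liminf\Lambda_N/N>0$ almost surely for every $k$, such that the limiting frequencies in $(O_t)$ of all words of length at most $m$ do not depend on $(i,\theta)$.
\end{prop}

\begin{proof}
The mechanism hides only answers, so it always knows $S$. Call a frame \emph{quiet} if its answer is hidden. The mechanism repeats a cycle of $m$ quiet frames, a burst of frames with shown answers, and $m$ quiet frames. A burst contains at least one frame. After an answer $y$ whose conditional mean was $\mu$, it continues with probability $1/(2+2y\mu)\in[\frac13,1]$.

Given the initial sign, the addresses and the flips, the probability that a burst shows exactly $y_1,\dots,y_n$ is $4^{-n}(1+2y_n\mu_n)$. From the second cycle on, the initial sign is fair, and averaging over it gives $4^{-n}$. So the law of one observed cycle does not depend on $(i,\theta)$. A word of length at most $m$ that meets two cycles sees only independent quiet frames, whose law does not depend on $(i,\theta)$ either.

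The last flip of each cycle makes the next initial sign independent of everything before that flip. Hence the cycles after the first form a stationary one-dependent sequence. By the ergodic theorem, each limiting frequency is the expected count per cycle divided by the expected cycle length. Finally, $\delta(\pi_t)\ge3^{-k}$ at the start of every burst.
\end{proof}

\subsection{Failure of All Estimators at Logarithmic Exposure}

\begin{thm}\label{thm:lower}
Let $d$ be as in Lemma \ref{lem:family}, and fix any $k\ge1$. There is a family of HMMs satisfying Assumption \ref{ass:process} with dimension $d$, each equipped with an AMSAR mechanism, such that
\[\liminf_{N\to\infty}\Lambda_N/\log N>0\quad\text{almost surely}\]
for every member, and no estimator has $\err\to0$ in probability for all members.
\end{thm}

The mechanism will correlate the sign $S$ with binary digits of $\theta$ that the learner does not yet know. It uses these digits to make one window look uninformative. It then discloses them, alongside decoy digits that fit the other value of $i$. Each window costs a bounded number of digits on average, and reaching the $n$-th digit takes time exponential in $n$.

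\begin{proof}
Constants in this proof depend only on $k$. The \emph{intervals of depth $n$} are the $2^n$ half-open intervals of equal length that partition $[-1,1)$. Their midpoints are the numbers $\sum_{l=1}^n\pm2^{-l}$. Let $\theta$ be uniform on $J=[2^{-k-2},2^{-k-1})$, which has depth $k+3$. We construct a mechanism for each $(i,\theta)$, and write $\PP_i$ for the joint law of $\theta$ and the data. The data will have the same law under $\PP_1$ and $\PP_2$.

The mechanism works in rounds of whole frames. Unless stated otherwise, it hides the answers and shows all other symbols. We maintain the following invariant at the start of each round.
\begin{quote}
The observed history has the same law under $\PP_1$ and $\PP_2$. It determines intervals $J_1,J_2\subseteq J$ of a common depth $n$. Under $\PP_i$ and given the history, $\theta$ is uniform on $J_i$.
\end{quote}
Initially $J_1=J_2=J$. Let $m_i$ be the midpoint of $J_i$. Under $\PP_i$ write $\theta=m_i+2^{-n}u$, so that $u$ is uniform on $[-1,1)$. Put $\eta=2^{-n-2}$.

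\medskip\noindent\emph{Step 1: refresh the sign.} Hide the flip of one frame. Then $S$ is fair and independent of $\theta$ and the history. All later flips of the round are shown. We multiply each answer by the product of those shown before it, and may then treat $S$ as constant during the round.

\medskip\noindent\emph{Step 2: correlate $S$ with $u$.} Show the answers of the next $\eta^{-2}$ frames with address $(m_1,m_2)$. Given $(u,S)$, they are independent with mean $Su\eta$ under either $\PP_i$. So the two laws of the history still agree. Let $Z$ be $\eta$ times the sum of these answers. Then $\EE Z^2\le2$, and the posterior of $(u,S)$ is proportional to
\begin{equation}\label{eq:posterior}
(1-u^2\eta^2)^{1/(2\eta^2)}\exp\bigl(SZ\operatorname{artanh}(u\eta)/\eta\bigr).
\end{equation}
The logarithm of the posterior density of $u$ is therefore Lipschitz with constant $2(1+|Z|)$.

Call the round \emph{good} if $2k+2\le Z\le2k+3$. Its conditional probability is at least a constant $c_0>0$. For large $n$ this follows from the Berry--Esseen theorem, since $Z$ is then close to normal with mean $Su\in[-1,1]$ and variance one. For each of the finitely many remaining $n$, the interval contains a possible value of $Z$, and each answer takes either value with probability at least $1/4$.

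\medskip\noindent\emph{Step 3: expose a window.} This step is taken only in good rounds. Let $t$ be the end of the last frame of Step 2. We treat the answers at times $t+1,\dots,t+k$ in turn, until one is hidden. The step ends with the frame containing time $t+k$.

Just before such an answer, let $\psi$ be the posterior density of $u$ under $\PP_i$, and let $g(u)$ be the mean of the answer given $u$ and the history. Thus
\[g(u)=\EE_i[S\mid u,\text{history}]\,(\theta-s_i)/4.\]
The frame has at most $k$ address symbols, so $s_i$ is a multiple of $2^{-k}$. Hence $\theta-s_i$ has constant sign on $J$ and absolute value at least $2^{-k-2}$.

Let $U_+=[\frac12,1)$ and $U_-=[-1,-\frac12)$. By \eqref{eq:posterior}, the log-odds of $S=+1$ given $u$ start at no less than $2k+2$ on $U_+$, and at no more than $-2k-2$ on $U_-$. Each shown answer changes them by at most $\log3<2$. The decisions to show or hide will depend only on $u$, the history and independent coins, so they do not change these odds. The conditional mean of $S$ thus exceeds $1/2$ on $U_+$ and is below $-1/2$ on $U_-$. Therefore $g$ has opposite signs on these two sets, and $|g|\ge\kappa:=2^{-k-5}$ there. Everywhere $|g|\le1/2$. The log-odds have a bounded derivative in $u$, so $g$ has a bounded Lipschitz constant.

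For $\alpha\in[0,1]$ consider the probability density
\[\psi^*=\frac\kappa2+2(1-\kappa)\bigl(\alpha\mathbf 1_{U_+}+(1-\alpha)\mathbf 1_{U_-}\bigr)\in[\kappa/2,2].\]
Since $(1-\kappa)\kappa>\kappa/2$, the integral $\int g\psi^*$ has opposite signs at $\alpha=0$ and $\alpha=1$. Choose $\alpha$ so that it vanishes. Show the answer with probability
\[\gamma\,\psi^*(u)/\psi(u),\]
where the constant $\gamma$ is fixed below. Under either $\PP_i$, the answer is then shown with conditional probability $\gamma$. Given that it is shown, $u$ has density $\psi^*$ and the answer is a fair sign. So the two laws of the history still agree.

After a shown answer $y$, the posterior density is $\psi^*(1+yg)\in[\kappa/4,3]$. Together with \eqref{eq:posterior}, this gives a constant $c_1>0$ such that $c_1\le\psi\le1/c_1$ before every treated answer. We take $\gamma=c_1/4$. The probability of showing then lies between $c_2=\kappa c_1^2/8$ and $1/2$, for every $u$. Consequently
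\begin{equation}\label{eq:window}
\delta(\pi_t)\ge c_2^k.
\end{equation}
After a hidden answer, the posterior density is $(\psi-\gamma\psi^*)/(1-\gamma)>0$.

\medskip\noindent\emph{Step 4: restore the invariant.} Let $\psi_1$ and $\psi_2$ be the current posterior densities of $u$ under $\PP_1$ and $\PP_2$. Both are functions of the history. By the formulas above, they are positive and Lipschitz on each interval of depth two, with constant at most $L=e^{C_1(1+|Z|)}$.

In the model $(i,\theta)$, set $u_i=u$ and draw a decoy $u_{3-i}$ independently from $\psi_{3-i}$. For $l=1,2$, draw $V_l$ uniformly from $[0,\psi_l(u_l)]$. Under either $\PP_i$ and given the history, $(u_1,V_1)$ and $(u_2,V_2)$ are independent and uniform under the graphs of $\psi_1$ and $\psi_2$. Let $D\ge2$ be the least depth at which the intervals $I_l\ni u_l$ satisfy
\[V_l\le\inf_{I_l}\psi_l\qquad\text{for both }l=1,2.\]
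The message $(D,I_1,I_2)$ has the same conditional law under $\PP_1$ and $\PP_2$. The event that it takes a given value has the form $\{u_1\in I_1,\ u_2\in I_2,\ (V_1,V_2)\in T\}$ for a set $T\subseteq[0,\inf_{I_1}\psi_1]\times[0,\inf_{I_2}\psi_2]$. Given the message, $u_l$ is therefore uniform on $I_l$.

The mechanism transmits the message in a prefix-free binary code of length $O(D)$, by hiding or showing the symbols $\#$ of the following frames. The invariant now holds with the intervals $m_l+2^{-n}I_l$, of depth $n+D$.

For $j\ge2$, the area between $\psi_l$ and its lower step approximation of depth $j$ is at most $4L2^{-j}$. So $D>j$ has conditional probability at most $8L2^{-j}$, and the conditional second moment of $D$ is $O(1+Z^2)$. Given the history at the start of the round, it is thus bounded by a constant.

\medskip\noindent\emph{Growth of the exposure.} For fixed $(i,\theta)$, every decision uses only the observed past and independent random numbers. So the mechanism is AMSAR.

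By the strong law for martingale differences with bounded variances, almost surely for all large $j$, the depth $n_j$ at the start of round $j$ is at most $C_2j$, and at least $c_0j/2$ of the first $j$ rounds are good. A frame has address $(m_1,m_2)$ with probability $5^{-n_j-1}$, and frames have mean length eight. By Wald's identity, the conditional expected duration of round $j$ is $O(20^{n_j})$. By Markov's inequality and the Borel--Cantelli lemma, this duration is eventually at most $j^220^{n_j}$. Hence round $j$ ends by time $e^{C_3j}$ for all large $j$. With \eqref{eq:window}, we get $\liminf\Lambda_N/\log N>0$ almost surely under $\PP_i$. By Fubini's theorem this holds in the model $(i,\theta)$ for almost every $\theta\in J$. These models, without the exceptions in Lemma \ref{lem:family}, form our family.

\medskip\noindent\emph{No consistent estimator exists.} Suppose an estimator were consistent for all members. Traces are continuous and invariant under a change of basis. So $(\tr\hat\tau_w)_w$ would converge to $(\tr\tau_w)_w$ coordinatewise in probability under both $\PP_i$. As the data have the same law under $\PP_1$ and $\PP_2$, so would the limit. This contradicts Lemma \ref{lem:family}, by which the limit determines $i$.
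\end{proof}

\begin{cor}\label{cor:sharp}
Let $(L_N)$ be a positive sequence, and measure exposure with $k=2d-1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $\Sigma$ and $d$, some estimator is consistent for all processes satisfying Assumption \ref{ass:process} and all AMSAR mechanisms with $\liminf\Lambda_N/L_N>0$ almost surely.
\item[(ii)] The sequence $L_N/\log N$ is unbounded.
\end{enumerate}
\end{cor}

\begin{proof}
If (ii) holds, use Lemma \ref{lem:rank} and Theorem \ref{thm:main}(iii). If it fails, Theorem \ref{thm:lower} rules out (i).
\end{proof}

\begin{rem}
The logarithm is the cost of not knowing the mechanism. If $r$ is known, set
\[\hat f(z)=\frac1{\Lambda_N}\sum_{t=0}^{N-k}\frac{\delta(\pi_t)}{\pi_t(z_{1:k-1})}\mathbf 1\{W_t=z\},\qquad z\in\Sigma^k,\]
with $0/0=0$. The summands lie in $[0,1]$ and have conditional means $\delta(\pi_t)p_t(z)$. The martingale strong law, applied to each offset, gives $e_N\to0$ whenever $\Lambda_N\to\infty$. The proof of Lemma \ref{lem:spectral} then gives consistency.
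\end{rem}

\section{Conclusion}

An ergodic OOM whose stationary Hankel matrix has full rank can be learned from one trajectory under unknown AMSAR missingness as soon as the exposure is not $O(\log N)$. No weaker growth condition suffices. When the exposure is linear, the error has the same order $N^{-1/2}$ as for complete data. The threshold is a worst-case statement, and particular mechanisms may permit learning with less exposure.

Two questions remain open. First, our convex programs have size polynomial in $N$, but with an exponent of order $|\Sigma|d^2$, so a practical method with the same guarantees is still needed. Second, we have not shown that the term $(\log N)/\Lambda_N$ is optimal for exposures between $\log N$ and $\log^2N$.

\end{document}
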